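\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathbb{A}}
\DeclareMathOperator{\spn}{sp}

\title{Dual Policy Iteration via a Single Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Policy Iteration (DPI) improves a reactive policy by imitating an expert that is itself computed near that policy. Its main guarantee, due to Sun, Gordon, Boots and Bagnell, bounds the improvement made in one iteration. In this work we derive the guarantee in three steps from the Bellman equation for the \emph{difference} between the values of the new policy and the expert. The proof uses neither the performance difference lemma nor a comparison of state distributions. As printed, the theorem is false: it drops a factor of two that its own proof contains, and it relies on a sign condition that can fail. Our bound implies the one that the original argument establishes. Two small examples show that both corrections are necessary and that our constant is optimal for every discount factor.
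\end{abstract}

\section{Introduction}

Conservative and trust-region methods \cite{kakade,pirotta,schulman} choose a new policy using states sampled from the old one, and keep the two close so that these samples remain informative. Expert Iteration \cite{anthony} and AlphaGo-Zero \cite{silver} bring in a third policy, an expert obtained by search. Sun et al.\ \cite{sun} combined the two ideas in \emph{Dual Policy Iteration} (DPI). Their main result \cite[Theorem 4.1]{sun} splits the progress of an iteration into the gain of the expert, the outcome of imitation, and a penalty proportional to the size of the update.

The usual proof of such a result has three parts. The performance difference lemma (PDL) \cite{kakade} gives an expectation over the states of the new policy. H\"older's inequality moves it to the states of the old policy. A separate argument then bounds the distance between the two state distributions. This last part carries the work: \cite{sun} expands trajectory probabilities step by step, and the shorter treatment in \cite{achiam16,achiam17} perturbs a matrix inverse.

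In this work we never introduce the state distribution of the new policy. We subtract the expert's value function from that of the new policy and write down the Bellman equation for the difference. This equation bounds the difference, and its average over the old policy's states is the theorem. The complete proof is Appendix~\ref{app:main}, together with the elementary facts proved in Appendix~\ref{app:facts}. Its closest antecedent is a two-policy identity of Tomczak et al.\ \cite{tomczak}, discussed in Sec.~\ref{sec:analysis}.

We also determine the correct form of the theorem. The penalty is printed in \cite{sun} with coefficient $1$, while the proof there gives $2$. We obtain $2\gamma$, where $\gamma$ is the discount factor, and show that no smaller coefficient is valid, even when both DPI updates are solved exactly. Finally, the same averaging step gives a short proof of the companion result on learned models \cite[Theorem 3.1]{sun}.

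\section{Preliminaries}

We follow the notation of \cite{sun}. A Markov Decision Process (MDP) has states $\mathcal S$, actions $\mathcal A$, next-state distributions $P_{s,a}$, costs $c(s,a)$, an initial distribution $\rho_0$, and a discount factor $\gamma\in(0,1)$. As in the proofs of \cite{sun}, $\mathcal S$ and $\mathcal A$ are finite.\footnote{Our proofs also apply to measurable spaces with bounded costs, with integrals, suprema and infima in place of sums, maxima and minima.} Distributions on $\mathcal S$ are row vectors and functions are column vectors, so $\rho_0f=\E_{s\sim\rho_0}[f(s)]$.

A stationary policy $\pi$ has cost vector $c_\pi(s)=\sum_a\pi(a|s)c(s,a)$ and transition matrix $P_\pi(s,\cdot)=\sum_a\pi(a|s)P_{s,a}$. Its value function, total cost and state distribution are
\[
V^\pi=\sum_{t\ge0}\gamma^tP_\pi^tc_\pi,\qquad
J(\pi)=\rho_0V^\pi,\qquad
d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho_0P_\pi^t .
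\]
Separating the term $t=0$ gives the Bellman equation $V^\pi=c_\pi+\gamma P_\pi V^\pi$. The \emph{disadvantage} function is $A^\pi(s,a)=c(s,a)+\gamma P_{s,a}V^\pi-V^\pi(s)$. We write $D_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$ for total variation distance and $\spn(f)=\max f-\min f$ for the \emph{span} of a function.

\section{Dual Policy Iteration}

An iteration starts from a reactive policy $\pi_n$, computes an expert $\eta_n$ (Sec.~\ref{sec:eta}), and imitates it to obtain $\pi_{n+1}$ (Sec.~\ref{sec:pi}). Both updates measure distance from $\pi_n$ by
\[
D_n(\pi)=\E_{s\sim d_{\pi_n}}\big[D_{TV}(\pi(\cdot|s),\pi_n(\cdot|s))\big].
\]

\subsection{Updating $\eta$ with Optimal Control}\label{sec:eta}

The expert is the best policy in a trust region of radius $\alpha$:
\begin{equation}\label{eq:eta}
\eta_n\in\arg\min_\eta J(\eta)\quad\text{s.t.}\quad D_n(\eta)\le\alpha .
\end{equation}
Its gain is $\Delta_n(\alpha)=J(\pi_n)-J(\eta_n)$. The upper bounds below remain true if $\Delta_n(\alpha)$ is only a lower bound on this gain.

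With unknown dynamics, one solves Eq.~\ref{eq:eta} with $J$ replaced by the total cost $\hat J$ in a learned model $\hat P$, keeping the same feasible set. Call the solution $\hat\eta_n$. The following is \cite[Theorem 3.1]{sun} with explicit constants.

\begin{theorem}\label{thm:model}
If costs lie in $[0,1]$ and $\E_{s\sim d_{\pi_n},\,a\sim\pi_n(\cdot|s)}[D_{TV}(\hat P_{s,a},P_{s,a})]\le\delta$, then
\[
J(\hat\eta_n)\le J(\pi_n)-\Delta_n(\alpha)+\frac{2\gamma\delta}{1-\gamma}+\frac{6\gamma\alpha}{(1-\gamma)^2}.
\]
\end{theorem}

Appendix~\ref{app:model} contains the proof. The main theorem concerns the exact expert $\eta_n$ and does not depend on this result.

\subsection{Updating $\pi$ with Imitation}\label{sec:pi}

The next reactive policy minimizes the expert's disadvantage function in a trust region of radius $\beta$:
\begin{equation}\label{eq:pi}
\pi_{n+1}\in\arg\min_\pi\Adv_n(\pi)\quad\text{s.t.}\quad D_n(\pi)\le\beta,
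\qquad\text{where }\Adv_n(\pi)=\E_{s\sim d_{\pi_n}}\E_{a\sim\pi(\cdot|s)}[A^{\eta_n}(s,a)].
\end{equation}
Since $\Adv_n(\eta_n)=0$, we have $\Adv_n(\pi_{n+1})\le0$ whenever $\eta_n$ is feasible in Eq.~\ref{eq:pi}. This is the case if the two updates share a policy class and $\alpha\le\beta$. Sun et al.\ assert this sign before their theorem and use it in the proof, but do not require $\eta_n$ to lie in the second trust region. We state it as a hypothesis wherever it is needed.

\section{Analysis of Policy Improvement}\label{sec:analysis}

Define
\[
g(s)=\E_{a\sim\pi_{n+1}(\cdot|s)}[A^{\eta_n}(s,a)],\qquad\varepsilon=\max_s|g(s)|,
\]
so that $\Adv_n(\pi_{n+1})=d_{\pi_n}g$ and $\spn(g)\le2\varepsilon$. The guarantee of \cite{sun} has the form
\begin{equation}\label{eq:C}
J(\pi_{n+1})-J(\pi_n)\le\frac{C\beta\varepsilon}{(1-\gamma)^2}-\frac{|\Adv_n(\pi_{n+1})|}{1-\gamma}-\Delta_n(\alpha).
\end{equation}
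It is printed with $C=1$. The proof in \cite[Appendix A.3]{sun} obtains $C=2$, and the factor disappears in its last display. We prove the following.

\begin{theorem}\label{thm:main}
Let $\eta_n$ solve Eq.~\ref{eq:eta}, and let $\pi_{n+1}$ be any policy with $D_n(\pi_{n+1})\le\beta$, such as a solution of Eq.~\ref{eq:pi}. Then
\begin{equation}\label{eq:main}
J(\pi_{n+1})-J(\pi_n)\le\frac{\gamma\beta\,\spn(g)}{(1-\gamma)^2}+\frac{\Adv_n(\pi_{n+1})}{1-\gamma}-\Delta_n(\alpha).
\end{equation}
In particular, if $\Adv_n(\pi_{n+1})\le0$, then Eq.~\ref{eq:C} holds with $C=2\gamma$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Its starting point is that $W=V^{\pi_{n+1}}-V^{\eta_n}$ satisfies $W=g+\gamma P_{\pi_{n+1}}W$. Taking spans gives $\spn(W)\le\spn(g)/(1-\gamma)$, and averaging over $d_{\pi_n}$ gives
\begin{equation}\label{eq:identity}
(1-\gamma)\big(J(\pi_{n+1})-J(\eta_n)\big)=\Adv_n(\pi_{n+1})+\gamma\,d_{\pi_n}(P_{\pi_{n+1}}-P_{\pi_n})W .
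\end{equation}
The last term compares the two policies for \emph{one step} from a state drawn from $d_{\pi_n}$, which is exactly what the trust region controls.

The printed constant is recovered in three natural cases.

\begin{corollary}\label{cor:printed}
In Theorem~\ref{thm:main}, suppose $\Adv_n(\pi_{n+1})\le0$. Then Eq.~\ref{eq:C} holds with $C=1$ if \textbf{(a)} $\gamma\le1/2$, or \textbf{(b)} the radius $\beta$ is measured in $L_1$, i.e., $\E_{s\sim d_{\pi_n}}\|\pi_{n+1}(\cdot|s)-\pi_n(\cdot|s)\|_1\le\beta$, or \textbf{(c)} $g(s)\le0$ for all $s$.
\end{corollary}

The convention in (b) is the one used in \cite[Appendix A.5]{sun}. Under that reading of $\beta$ and the sign condition, Theorem~\ref{thm:main} gives the printed inequality for every $\gamma$.

\paragraph{Connections to Previous Works}
The inequality with coefficient $2\gamma\varepsilon$ is known. Our contributions are the shorter derivation and the examples of Sec.~\ref{sec:instances}.

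\textbf{(a)} The proof in \cite{sun} rests on the PDL and on a bound for $\|d_{\pi_{n+1}}-d_{\pi_n}\|_1$ (Lemmas 2.1 and A.1 there). We neither cite nor reprove these lemmas, as our argument has no use for them.

\textbf{(b)} Achiam \cite{achiam16} and Achiam et al.\ \cite{achiam17} obtained the coefficient $2\gamma$ for an arbitrary baseline function. Queeney et al.\ \cite[Theorem 1]{queeney} give a version with a separate sampling policy, which implies Eq.~\ref{eq:main} with $2\varepsilon$ in place of $\spn(g)$. The proof in \cite{achiam16} uses the same elementary facts as ours (Appendix~\ref{app:facts}). It also needs a perturbation identity for $(I-\gamma P_\pi)^{-1}$, a norm bound on this inverse, and the resulting lemma on state distributions. Here all three are replaced by the inequality $\spn(W)\le\spn(g)+\gamma\spn(W)$. The error term is the same in both proofs, but we estimate it through values rather than distributions.

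\textbf{(c)} Closest to our argument, Tomczak et al.\ \cite[Lemma 5]{tomczak} express the error of the usual surrogate objective through a difference of $Q$-functions, and recover earlier bounds from it. Their identity is the case $\eta_n=\pi_n$ of Eq.~\ref{eq:identity}. One can reach the general case by applying it to $(\pi_n,\pi_{n+1})$ and to $(\pi_n,\eta_n)$, subtracting and regrouping. A bound on the difference of $Q$-functions must then still be proved. Subtracting the value functions \emph{first} avoids these steps, because a single equation yields both the identity and the bound.

\section{Two Instances of DPI}\label{sec:instances}

Theorem~\ref{thm:main} uses only the feasibility of $\pi_{n+1}$, so one might hope that its optimality rescues the printed statement. The following instances rule this out. In both, Eqs.~\ref{eq:eta} and~\ref{eq:pi} are solved exactly over all stationary policies, the solutions are unique, and $\pi_n$ visits every state.

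\subsection{Necessity of the Two Corrections}

\begin{proposition}\label{prop:sharp}
Fix any $\gamma\in(0,1)$.
\begin{enumerate}
\item[\textbf{(a)}] For every $C$, there is a one-state instance with $\beta<\alpha$ and $\Adv_n(\pi_{n+1})>0$ in which Eq.~\ref{eq:C} fails.
\item[\textbf{(b)}] For every $C<2\gamma$, there is a three-state instance with $\alpha=\beta$ and $\Adv_n(\pi_{n+1})<0$ in which Eq.~\ref{eq:C} fails.
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:sharp}. In (b), both updates steer toward a state that $\pi_n$ rarely visits. The expert spends the rest of its trust region improving that state, whereas the imitator spends it on the state it has just abandoned. Together with Corollary~\ref{cor:printed}, this shows that, under the sign condition, the printed coefficient is valid for all MDPs if and only if $\gamma\le1/2$.

\subsection{Additional Related Works}

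The ingredients of our proof are standard. The Bellman equation for a difference of values is a familiar way to prove the PDL (e.g., \cite[Appendix B.1]{lascu}). There it is summed along the new policy, while we sum it along the old one. The telescoping identity in Appendix~\ref{app:facts} appears as \cite[Lemma 1]{achiam16}. Pirotta et al.\ \cite{pirotta} used the span of the expected advantage in policy improvement bounds. Centering a value function before applying H\"older's inequality is common in proofs of the simulation lemma \cite{kearns}; see Lobel and Parr \cite{lobel}, who also use absorbing states to prove tightness. Theorem~\ref{thm:model} is a result of that type, and is derived in \cite{sun} from a bound of Ross and Bagnell \cite{ross}.

\section{Conclusion}

The improvement guarantee for DPI follows from one Bellman equation, averaged over the states of the current policy. The argument gives the optimal coefficient $2\gamma$ and shows that the imitation term must in general keep its sign. In Eq.~\ref{eq:identity}, the second factor of the horizon $1/(1-\gamma)$ enters only through the bound on $\spn(W)$. Better control of this span, for example under mixing conditions like those of Dai and Gluzman \cite{dai}, therefore improves the guarantee directly.

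\appendix
\section{Missing Proofs}

\subsection{Useful Facts}\label{app:facts}

The series defining $d_\pi$ telescopes when multiplied by $I-\gamma P_\pi$. Hence, for every $f:\mathcal S\to\mathbb R$,
\begin{equation}\label{eq:flow}
(1-\gamma)\rho_0f=d_\pi(f-\gamma P_\pi f).
\end{equation}
Next, let $\mu,\nu$ be distributions on a finite set, let $h$ be a function on it, and put $m=(\max h+\min h)/2$. Since $|h-m|\le\spn(h)/2$,
\begin{equation}\label{eq:tv}
|(\mu-\nu)h|=|(\mu-\nu)(h-m)|\le D_{TV}(\mu,\nu)\,\spn(h).
\end{equation}
At each state $s$, apply this to $\pi(\cdot|s)$, $\pi_n(\cdot|s)$ and $h(a)=P_{s,a}f$, whose values lie in $[\min f,\max f]$. Averaging over $s\sim d_{\pi_n}$ gives, for any dynamics $P$,
\begin{equation}\label{eq:step}
|d_{\pi_n}(P_\pi-P_{\pi_n})f|\le D_n(\pi)\,\spn(f).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:model}}\label{app:model}

\begin{proof}
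Write $d=d_{\pi_n}$, and let $\eta$ satisfy $D_n(\eta)\le\alpha$. Apply Eq.~\ref{eq:flow} for $\pi_n$ to $V^\eta$ and to the model's value function $\hat V^\eta$. Their Bellman equations give
\begin{align*}
(1-\gamma)J(\eta)-dc_\eta&=\gamma\,d(P_\eta-P_{\pi_n})V^\eta,\\
(1-\gamma)\hat J(\eta)-dc_\eta&=\gamma\,d(\hat P_\eta-\hat P_{\pi_n})\hat V^\eta+\gamma\,d(\hat P_{\pi_n}-P_{\pi_n})\hat V^\eta .
\end{align*}
Both value functions have span at most $1/(1-\gamma)$. By Eqs.~\ref{eq:tv} and~\ref{eq:step}, the two lines are at most $\gamma\alpha/(1-\gamma)$ and $\gamma(\alpha+\delta)/(1-\gamma)$ in absolute value, respectively.

Let $z=d(c_{\hat\eta_n}-c_{\eta_n})$. Since $\hat J(\hat\eta_n)\le\hat J(\eta_n)$, the second line gives $(1-\gamma)z\le2\gamma(\alpha+\delta)$. By Eq.~\ref{eq:tv}, both $dc_{\hat\eta_n}$ and $dc_{\eta_n}$ are within $\alpha$ of $dc_{\pi_n}$, so $\gamma z\le2\gamma\alpha$. Adding the two bounds, $z\le2\gamma\delta+4\gamma\alpha$. The first line now yields
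\[
(1-\gamma)\big(J(\hat\eta_n)-J(\eta_n)\big)\le z+\frac{2\gamma\alpha}{1-\gamma}\le2\gamma\delta+\frac{6\gamma\alpha}{1-\gamma}.
\]
Divide by $1-\gamma$ and substitute $J(\eta_n)=J(\pi_n)-\Delta_n(\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $W=V^{\pi_{n+1}}-V^{\eta_n}$. By definition, $g=c_{\pi_{n+1}}+\gamma P_{\pi_{n+1}}V^{\eta_n}-V^{\eta_n}$. Subtracting this from the Bellman equation of $\pi_{n+1}$ gives
\begin{equation}\label{eq:W}
W=g+\gamma P_{\pi_{n+1}}W .
\end{equation}
Averaging cannot increase the span, so $\spn(W)\le\spn(g)+\gamma\spn(W)$, that is,
\[
\spn(W)\le\frac{\spn(g)}{1-\gamma}.
\]
Using Eqs.~\ref{eq:flow}, \ref{eq:W} and~\ref{eq:step} in turn,
\begin{align*}
(1-\gamma)\big(J(\pi_{n+1})-J(\eta_n)\big)
&=d_{\pi_n}(W-\gamma P_{\pi_n}W)\\
&=d_{\pi_n}g+\gamma\,d_{\pi_n}(P_{\pi_{n+1}}-P_{\pi_n})W
\;\le\;\Adv_n(\pi_{n+1})+\frac{\gamma\beta\,\spn(g)}{1-\gamma}.
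\end{align*}
Dividing by $1-\gamma$ and adding $J(\eta_n)-J(\pi_n)=-\Delta_n(\alpha)$ gives Eq.~\ref{eq:main}. The last claim follows from $\spn(g)\le2\varepsilon$.
\end{proof}

Corollary~\ref{cor:printed} follows at once. In case (a), $2\gamma\le1$. In case (b), the theorem applies with $\beta/2$ in place of $\beta$. In case (c), $\spn(g)\le\varepsilon$.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
By the definition of $\Delta_n(\alpha)$, Eq.~\ref{eq:C} is equivalent to
\begin{equation}\label{eq:test}
(1-\gamma)\big(J(\pi_{n+1})-J(\eta_n)\big)+|\Adv_n(\pi_{n+1})|\le\frac{C\beta\varepsilon}{1-\gamma}.
\end{equation}
In both instances every state has two actions, \emph{pay} and \emph{free}, and \emph{free} costs $0$.

\textbf{(a)} Take one state, where \emph{pay} costs $1$. Let $\pi_n$ always pay, and let $0<\beta<\alpha=1$. The expert never pays, so $V^{\eta_n}=0$ and $A^{\eta_n}=c$. Thus $\pi_{n+1}$ pays with probability $1-\beta$, and
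\[
\varepsilon=\Adv_n(\pi_{n+1})=(1-\gamma)J(\pi_{n+1})=1-\beta .
\]
Eq.~\ref{eq:test} becomes $C\ge2(1-\gamma)/\beta$, which fails for small $\beta$.

\textbf{(b)} Fix $0<p<1/2$ and put $K=(1-p)/p>1$. There is an initial state $o$ and two absorbing states $x,y$. From $o$, \emph{pay} leads to $x$ and \emph{free} leads to $y$. Paying costs $1$, $K$ and $1$ at $o$, $x$ and $y$, respectively. A policy is the triple $(u,v,w)$ of its probabilities of paying at these states, and
\[
J(u,v,w)=u+\frac{\gamma}{1-\gamma}\big(uKv+(1-u)w\big).
\]
Choose
\[
\pi_n=(1-p,\;1/K,\;1),\qquad\alpha=\beta=(1-\gamma)(1-p)+\gamma p .
\]
Then $d_{\pi_n}=(1-\gamma,\;\gamma(1-p),\;\gamma p)$. Lowering $u$, $v$ or $w$ from its value under $\pi_n$ to zero uses $(1-\gamma)(1-p)$, $\gamma p$ or $\gamma p$ of the trust-region budget, respectively. The budget therefore covers $u$ and exactly one of $v,w$.

\emph{The expert.} We have $J\ge0$, with equality exactly when $u=w=0$. That choice exhausts the budget, so the unique solution of Eq.~\ref{eq:eta} is $\eta_n=(0,1/K,0)$. Its value function is $(0,\,1/(1-\gamma),\,0)$.

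\emph{The imitator.} The expectations of $A^{\eta_n}$ under a policy $(u,v,w)$ at $o,x,y$ are
\[
\frac{u}{1-\gamma},\qquad Kv-1,\qquad w .
\]
Both $\Adv_n$ and $D_n$ weight the states by $d_{\pi_n}$. So a unit of budget spent lowering $u$, $v$ or $w$ reduces $\Adv_n$ by $1/(1-\gamma)$, $K$ or $1$, respectively, while raising a coordinate increases it. The first two rates strictly exceed the third, and setting $u=v=0$ exhausts the budget. Hence the unique solution of Eq.~\ref{eq:pi} is $\pi_{n+1}=(0,0,1)$.

It follows that
\[
g=(0,-1,1),\qquad\varepsilon=1,\qquad\Adv_n(\pi_{n+1})=-\gamma(1-2p)<0,\qquad J(\pi_{n+1})-J(\eta_n)=\frac{\gamma}{1-\gamma}.
\]
The left side of Eq.~\ref{eq:test} equals $2\gamma(1-p)$, so that inequality requires
\[
C\ge2\gamma\cdot\frac{(1-\gamma)(1-p)}{(1-\gamma)(1-p)+\gamma p}.
\]
The right side tends to $2\gamma$ as $p\to0$.
\end{proof}

For a numerical check, take $\gamma=3/4$ and $p=1/10$. Then $\beta=0.3$, $\Adv_n(\pi_{n+1})=-0.6$, $J(\pi_n)=\Delta_n(\alpha)=3.9$ and $J(\pi_{n+1})=3$. With $C=1$, Eq.~\ref{eq:C} would assert that $-0.9\le4.8-2.4-3.9=-1.5$.

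\end{document}
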